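# When Teachers Can Be Composed: The Query Complexity of Exact Targets for Multi-Teacher On-Policy Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-teacher on-policy distillation can merge specialists by adding their teacher-minus-base logit shifts to the student's initial logits. If each specialist solved a KL-regularized reinforcement learning problem, the desired policy is the optimum for the sum of their rewards. Adding shifts token by token misses this policy by one scalar per prefix, which we call the *interaction*. We determine when the interaction can be recovered by querying the teachers.

Suppose that at each position it is within $\epsilon$ of an unknown member of a function class. For every bounded class whose features can be rescaled, the worst-case number of queries on long responses is $2^{\Theta(n^\star)}$, up to polynomial factors. Here $n^\star$ is a single combinatorial parameter of the class at tolerance $\epsilon$. The algorithm needs no coverage, no Bellman completeness, and no bound on the size or eluder dimension of the class. The error $\epsilon$ need not shrink with the response length $H$, and the computed target can be arbitrarily more accurate than $\epsilon$.

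For $d$-dimensional linear classes the cost is $\exp(\widetilde\Theta((\epsilon^2d)^{1/3}))$, again up to polynomial factors. If only the target's logits are approximately linear, the tolerable error falls from about $d^{-1/2}$ to about $(dH)^{-1/2}$. The characterization also holds for KL-regularized reinforcement learning of language models.

## 1 Introduction

In on-policy distillation, a student generates responses and learns from target distributions supplied at its own prefixes (Agarwal et al., 2024). The multi-teacher version (MOPD) uses this procedure to merge separately trained specialists (Ma et al., 2026). Xu et al. (2026) propose $\Delta$-MOPD, which subtracts from each teacher $T_i$ its base $B_i$ and adds the differences to an anchor $A$. Their experiments show that the choice of target matters. They leave open whether any affordable target composes what the teachers learned.

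This question has a precise form. A teacher that is optimal for a reward $r_i$ with a KL penalty satisfies $\pi_{T_i}\propto\pi_{B_i}e^{r_i}$ on complete responses. Training the anchor on all the rewards would give $\pi^\star\propto\pi_Ae^{\sum_i r_i}$. In logits, at a prefix $h$ and token $v$,

$$
\begin{aligned}
\text{shift target:}\quad z_C(v\mid h)&=z_A(v\mid h)+\sum\nolimits_i\big(z_{T_i}(v\mid h)-z_{B_i}(v\mid h)\big),\\
\text{exact target:}\quad z^\star(v\mid h)&=z_C(v\mid h)+I(hv).
\end{aligned}\tag{1}
$$

The interaction $I$ measures how well the teachers agree on the rest of the response. It involves a sum over exponentially many continuations.

It is natural to learn $I$ with a scalar head, but this is circular. Labels for the head come from rollouts, and rollouts reach the important continuations only if the head is already accurate. Guarantees for guided sampling avoid the difficulty by assuming that an approximate value function is supplied (Sinclair and Jerrum, 1989; Rohatgi et al., 2025; Golowich et al., 2026a). Foster et al. (2025) overcome it for exactly linear models.

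We treat general classes with approximation error. The only obstacle is a large family of *needles*: functions that each rise at one input and look alike at the others.

**Contributions.**

1. **We compute exact targets whenever needles are few.** The algorithm applies to every bounded class, including infinite ones (Theorem 1).
2. **We characterize the query complexity.** A matching lower bound holds for all target constructions and training procedures, already with two teachers (Theorem 2).
3. **We locate the tolerable approximation error.** It is logarithmic in $H$ for mixture heads, about $d^{-1/2}$ for linear heads, and about $(dH)^{-1/2}$ for linear student logits (Corollary 3 and Theorem 4).

## 2 Preliminaries

**Notation.** Fix a prompt. Responses are strings $y\in\mathcal V^H$, where $H\ge2$ and $V=|\mathcal V|\ge 2$. For a checkpoint $X$, let $\pi_X(h)>0$ be the probability that its response begins with $h$. Define

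$$
w(h)=\pi_A(h)\prod_{i=1}^M\frac{\pi_{T_i}(h)}{\pi_{B_i}(h)},\qquad
U(h)=\sum_{y\text{ extends }h}w(y),\qquad
I(h)=\log\frac{U(h)}{w(h)}. \tag{2}
$$

The *exact composite* is $\pi^\star(y)=w(y)/U(\emptyset)$, whether or not the teachers are optimal for any reward. Eq. (1) holds because $\pi_C(v\mid h)\propto w(hv)$ and $\pi^\star(v\mid h)\propto U(hv)$. On complete responses, $I=0$.

**Queries.** One query is a forward pass of all frozen models on a prefix. It returns their next-token distributions at every position of that prefix.

**Teacher conflict.** Take binary tokens and uniform $A=B_1=B_2$. The teachers *conflict with strength* $s\in[0,1)$ at $h$ if their next-token laws are $(\frac{1+s}2,\frac{1-s}2)$ and $(\frac{1-s}2,\frac{1+s}2)$. Then $w(hv)=\frac12(1-s^2)w(h)$ for both tokens. The shifts cancel, but the prefix loses weight.

For example, let the teachers conflict with $s^2=1/2$ at each even position that follows a 0, and be uniform otherwise. The shift target is uniform. Under $\pi^\star$, for even $H$, the odd-position tokens independently equal 1 with probability $2/3$. The total variation distance between the two policies therefore tends to 1. Yet $I$ varies by at most $\log2$ among prefixes of one length.

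**Heads.** A *head class* $\mathcal F$ is a nonempty set of functions $\mathcal X\to[-R,R]$, with $R\ge2$. A *representation* assigns each prefix a known feature $\phi(h)\in\mathcal X$ and a known offset $o(h)\in\mathbb R$. Fix $\epsilon>0$.

**Assumption 1.** For each $1\le t<H$ there is an unknown $f_t\in\mathcal F$ such that
$$|I(h)-o(h)-f_t(\phi(h))|\le\epsilon\qquad\text{for all }h\in\mathcal V^t.$$

## 3 Audited Composition

### 3.1 Construction

The algorithm estimates $I(h)$ for a given prefix with $|h|<H$. It uses only that $w$ is positive and can be evaluated by a query. Multiplying $w$ by $e^{o}$ at incomplete prefixes leaves $U$ unchanged, so we take $o=0$.

The parameters are a scale $a\ge2\epsilon$, an integer $k$, a particle count $N$, and a ratio $K>1$.

**Critic.** For each length $1\le t<H$, keep a finite set $\mathcal C_t$ of candidate functions on $\mathcal V^t$. The initial sets come from Lemma 3 in Appendix A. The critic $c(u)$ is a median of the candidates' values at $u$, and $c=0$ on complete responses.

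The correction "too high at $u$" deletes all candidates $g$ with $g(u)\ge c(u)$. The correction "too low at $u$" deletes those with $g(u)\le c(u)$.

**Probe.** Write $\widehat U=we^{c}$. A probe from a prefix $u_0$ starts with one particle at $u_0$, of weight 1. For $t=|u_0|+1,\dots,H$:

1. Replace each particle by its $V$ children, which inherit its weight $\omega$. These children are *touched*.
2. Let $Y_t$ be the sum of $\omega\widehat U(u)$ over the children $u$.
3. Draw $N$ children independently, with probabilities $\omega\widehat U(u)/Y_t$. Each drawn child $u$ becomes a particle of weight $Y_t/(N\widehat U(u))$.

Let $\tau$ maximize $Y_t$. If $Y_H\ge Y_\tau/K$, return the *label* $\log(Y_H/w(u_0))$. Otherwise the probe *collapses* and proposes "too high" at a uniformly chosen particle of length $\tau$.

**Screen.** To screen a set $P$ of prefixes of one length, start with $S=P$ and repeat the following round.

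1. Draw $2k-1$ prefixes independently and uniformly from $S$. Run a fresh probe from each.
2. If a probe collapses, stop with an *alarm* carrying its proposal. If a probe from $u$ returns a label above $c(u)+3a$, stop with an alarm proposing "too low at $u$".
3. Keep exactly those $u\in S$ for which some $f\in\mathcal F$ fits all labels of this round within $2\epsilon$ and has $f(\phi(u))>c(u)+4a$.

The screen *clears* when $S$ becomes empty.

**Pass.** Hold the critic fixed and probe $h$. Then, for $t=|h|+1,\dots,H-1$, screen all length-$t$ prefixes touched so far in this pass. Continue to the next length even after an alarm.

If any alarm occurred, apply only the correction from the screen at the greatest such length. Otherwise, if the probe from $h$ collapsed, apply its correction. After a correction, start a new pass. If no correction is needed, return the label of $h$.

### 3.2 Backward-induction interpretation

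A probe is reliable provided that the critic badly underestimates none of the prefixes it touches. A screen checks this condition on a large set with few probes. Those probes touch only longer prefixes, which later screens check.

At full length the critic is exact. Reliability therefore propagates backward as far as the last alarm, and that alarm identifies a real error. All probes share one screen per length, which prevents exponential branching.

## 4 Theoretical Setup

**Needle families.** An $(\epsilon,a)$-*needle family* of size $k$ consists of features $\xi_1,\dots,\xi_k$, real numbers $b_1,\dots,b_k$, and functions $f_1,\dots,f_k\in\mathcal F$ such that

$$
f_i(\xi_i)>b_i+a,\qquad |f_i(\xi_j)-b_j|\le\epsilon\quad(j\ne i). \tag{3}
$$

Let $\mathfrak n(\epsilon,a)$ be the supremum of their sizes. This is a one-sided, two-scale variant of the star number of Hanneke and Yang (2015).

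Repetitions are allowed. Repeating one pair $(f,\xi)$ with $b=f(\xi)-\epsilon$ shows that $\mathfrak n(\epsilon,a)=\infty$ whenever $a<\epsilon$.

**Needle exponent.** Define

$$
n^\star=\max\{n\in\mathbb Z_{\ge0}:\ \mathfrak n(\epsilon,n)\ge2^n\}. \tag{4}
$$

It is finite because $\mathcal F$ is bounded. It does not depend on $H$ or on the number of teachers.

**Head classes.** A class is *scalable* if, for each $\xi$ and $g\in[0,1]$, some feature $\xi'$ satisfies $f(\xi')=gf(\xi)$ for all $f\in\mathcal F$. Any class extends to a scalable one by making a gain $g$ part of the feature. We use two examples.

- *Linear heads* are the functions $\langle\theta,\xi\rangle$ on the unit ball of $\mathbb R^d$, with $\|\theta\|\le R$ and $d\ge2$. They are scalable.
- *Mixture heads* are bounded functions $\log\sum_{r=1}^d\psi_r(\xi;\theta_r)$, where each known component $\psi_r\ge0$ is nondecreasing in its scalar parameter $\theta_r$.

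## 5 Results

We first bound the cost in terms of needles (§5.1) and show that the bound is necessary (§5.2). We then evaluate it for specific heads (§5.3) and compare with students that have no scalar head (§5.4). The proofs are in Appendices A–D.

### 5.1 Few needles suffice for exact composition

**Theorem 1.** *Let $\mathcal F$ be any head class with $\mathfrak n(2\epsilon,a)<k$, and let Assumption 1 hold. For any prefix $h$ and $\eta,\delta\in(0,1)$, one can estimate $I(h)$ within $\eta$, with probability at least $1-\delta$, using*
$$
e^{O(a)}\operatorname{poly}(k,H,\log V,\log R,1/\epsilon,1/\eta)\,\log(2/\delta)
$$
*queries. Hence one can sample from $\pi^\star$ within total variation $\eta$ using $e^{O(a)}\operatorname{poly}(k,H,V,\log R,1/\epsilon,1/\eta)$ queries.*

By Eq. (1), this supplies the exact distillation target at any student prefix, to any desired accuracy. The head only guides the search, so its error imposes no floor on that accuracy. The ratios $\pi^\star/\pi_A$ and $\pi^\star/\pi_C$ may be exponential in $H$.

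### 5.2 One exponent determines the query complexity

**Theorem 2.** *Let $\mathcal F$ be a scalable head class with needle exponent $n^\star$.*

*(a) For all teachers and representations satisfying Assumption 1, one can sample from $\pi^\star$ within total variation $\eta$ using*
$$2^{O(n^\star)}\operatorname{poly}(H,V,\log R,1/\epsilon,1/\eta)$$
*queries.*

*(b) Let $m=\min\{\lfloor n^\star/2\rfloor,H-1\}$. There is a representation on binary tokens for which every algorithm achieving total variation at most $1/2$ under Assumption 1 needs at least $2^{m-1}-2$ queries in the worst case. This holds for two teachers whose base is the anchor, and also for one teacher with a different base.*

Consequently, when $V$, $\log R$ and $1/\epsilon$ are polynomial in $H$, polynomially many queries suffice if and only if $n^\star=O(\log H)$.

A trained student is a sampler, so part (b) covers every distillation procedure with query access to the teachers. In the two-teacher construction, the per-token shifts tend to zero as $H$ grows with $m$ fixed.

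### 5.3 The form of the head sets the tolerable error

**Corollary 3.**

*(a) For linear heads with $\epsilon\le1$ and $R\ge d$,*
$$
\big\lfloor(\epsilon^2d/16)^{1/3}\big\rfloor\ \le\ n^\star\ \le\ O\big(\log d+(\epsilon^2d\log d)^{1/3}\big).
$$
*Sampling within total variation $\eta$ takes time $\exp\big(O((\epsilon^2d\log d)^{1/3})\big)\operatorname{poly}(d,R,H,V,1/\epsilon,1/\eta)$.*

*(b) For mixture heads and any $\epsilon>0$, it takes $e^{O(\epsilon)}\operatorname{poly}(d,H,V,\log R,1/\epsilon,1/\eta)$ queries.*

Mixture heads include the threshold functions, whose eluder dimension is infinite. They may also misestimate $e^{I}$ by a polynomial factor at every prefix while the cost stays polynomial.

### 5.4 Student logits alone must be more accurate

Suppose now that $\mathcal F$ models the target's logits directly. Fix a reference token $0$ and put
$$G(hv)=\log\frac{\pi^\star(v\mid h)}{\pi^\star(0\mid h)}.$$

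**Assumption 2.** For each $1\le t\le H$, some $f_t\in\mathcal F$ satisfies $|G(u)-f_t(\phi(u))|\le\epsilon$ for all $u\in\mathcal V^t$ not ending in the reference token.

Define $\mathfrak s(\epsilon,a)$ like $\mathfrak n(\epsilon,a)$, with the first condition in Eq. (3) replaced by $|f_i(\xi_i)-b_i|>a$.

**Theorem 4.** *Work under Assumption 2.*

*(a) If $\mathfrak s(2\epsilon,1/(10\sqrt H))<k$, one can sample from $\pi^\star$ within total variation $\eta$ using $\operatorname{poly}(k,H,V,\log R,1/\epsilon,1/\eta)$ queries. For the linear class this holds with $k=2d+3$ whenever $\epsilon\le1/(50\sqrt{dH})$.*

*(b) For the linear class with $R\ge46$, let $1\le m\le H^{1/3}$ be an integer with $\epsilon\ge100m^2/\sqrt{dH}$. For some representation, achieving total variation at most $1/2$ requires at least $2^{m-1}-2$ queries.*

## 6 Discussion

**Where a scalar head helps.** Table 1 collects the thresholds. Errors in a scalar head telescope along a response, whereas unrelated logit errors accumulate. For linear models, this difference changes the tolerable error by a factor of $\sqrt H$, up to logarithms.

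*Table 1: Error thresholds when $d$ and $H$ are polynomially related, $R\ge\max\{d,46\}$, and the other parameters are polynomial.*

| Model | Polynomially many queries suffice | They do not suffice |
|---|---|---|
| Mixture head for $I$ | $\epsilon=O(\log H)$ | $\epsilon=\omega(\log H)$ |
| Linear head for $I$ | $\epsilon=O(\log H)/\sqrt d$ | $\epsilon=\omega(\log^{3/2}H)/\sqrt d$ |
| Linear student logits | $\epsilon\le1/(50\sqrt{dH})$ | $\epsilon=\omega(\log^2H)/\sqrt{dH}$ |

**Reinforcement learning.** Given a reward oracle $r$, set $w=\pi_A$ on incomplete prefixes and $w=\pi_Ae^r$ on responses. Then $\pi^\star$ is the KL-regularized optimum, and $I$ is its soft value function on incomplete prefixes. The upper bounds apply verbatim, and Appendix B gives the matching lower bound. Thus $n^\star$ also characterizes KL-regularized reinforcement learning with an approximately realizable value function.

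## 7 Related Work

**Logit differences as transfer objects.** Rafailov et al. (2023) use the identity between rewards and log policy ratios. Logit differences are transferred across bases by Mitchell et al. (2024) and Liu et al. (2024), and across several teachers by Xu et al. (2026). The gap between token-level and response-level normalization is known; see, for example, Hamidieh et al. (2026). We determine the cost of closing it.

**Sampling with approximate values.** Sinclair and Jerrum (1989) turn crude counts into accurate samples. Rohatgi et al. (2025), Zhu and Lu (2026), and Golowich et al. (2026a,b) develop related guarantees for language models with a supplied value oracle. Our probe is a fully adapted particle filter (Pitt and Shephard, 1999) with an added collapse test. Learning the guide from particles is established practice (Heng et al., 2020; Zhao et al., 2024). Theorem 1 gives such a scheme a global guarantee from an uninformed start.

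**Exploration with function approximation.** The closest positive result is that of Foster et al. (2025), who learn exactly linear soft values using resets and token-level coverage. Their setting also allows stochastic transitions. For unregularized deterministic systems, Wen and Van Roy (2013) and Du et al. (2020b) use the eluder dimension, the latter allowing error relative to an optimality gap. Our lower bounds adapt the hidden-leaf and near-orthogonal-feature constructions of Du et al. (2020a) and Lattimore et al. (2020).

**Active learning.** The screen adapts disagreement-based learning (Cohn et al., 1994) and its star-number analysis (Hanneke, 2016). Foster et al. (2021) define a real-valued star number. The critic uses halving (Littlestone, 1988), and Lemma 3 adapts counting arguments of Alon et al. (1997, 2021). To our knowledge, the backward audit and the resulting characterization are new.

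## 8 Conclusion

The sum of teacher shifts differs from the exact composite by an interaction term. Given a scalable class that approximates this term, the worst-case cost of recovering it is governed by the needle exponent. When that exponent is logarithmic, polynomially many teacher queries yield arbitrarily accurate targets, even if the anchor almost never produces the desired responses.

## 9 Limitations

- **Uniform accuracy.** Both assumptions concern every prefix. We do not treat average-case error or stochastic environments.
- **Queries and computation.** The general theorems count queries. We bound running time only for linear heads. The exponents are not optimized, and we report no experiments.
- **Worst-case scope.** The lower bounds choose the representation and allow a separate head at each position. Rich classes can be hard: even one ReLU unit has exponentially large needle families (Li et al., 2022). Trained representations may be easier.

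## Appendix A: Audited Composition Details

Assume throughout that $\mathfrak n(2\epsilon,a)<k$, which forces $a\ge2\epsilon$. Replace $\eta$ by $\min\{\eta,\epsilon\}$.

Call a prefix $u$ *safe* if $I(u)\le c(u)+5a$. The correction "too high at $u$" is *valid* if $I(u)<c(u)-2a$, and "too low at $u$" is valid if $I(u)>c(u)+2a$. A probe from $u_0$ is *sound* if it returns a label within $\eta$ of $I(u_0)$ or collapses with a valid proposal.

### A.1 Probes

**Lemma 1.** *For $\beta\in(0,1)$, set*
$$K=4e^{5a}/\beta,\qquad \gamma=\eta/(2K),\qquad N=\lceil H^2e^{10a}\gamma^{-2}\log(4H/\beta)\rceil.$$
*For any critic and starting prefix, the probability that a probe touches only safe prefixes and is unsound is at most $\beta$.*

*Proof.* Let $X_t$ be the sum of $\omega U(u)$ over the particles of length $t$. Initially $X_{|u_0|}=U(u_0)$. If $u_1,\dots,u_N$ are drawn at step $t$, then
$$X_t=\frac{Y_t}{N}\sum_{j=1}^Ne^{I(u_j)-c(u_j)}. \tag{5}$$
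In particular $X_H=Y_H$. Since $U$ at a prefix is the sum of $U$ over its children, the conditional mean of $X_t$ given the past is $X_{t-1}$.

The children touched at step $t$, and $Y_t$, are determined before the draw. If these children are all safe, the summands in Eq. (5) lie in $[0,e^{5a}]$. Hoeffding's inequality then gives $|X_t-X_{t-1}|\le\gamma Y_t/H$, except with conditional probability $\beta/(2H)$.

So, outside an event of probability $\beta/2$, a probe that touches only safe prefixes satisfies $|X_t-Y_H|\le\gamma Y_\tau$ for all $t$. Suppose that this holds.

If the probe does not collapse, then $|U(u_0)/Y_H-1|\le\gamma K=\eta/2$. Its label is therefore within $\eta$ of $I(u_0)$.

If it collapses, then $\tau<H$ and $X_\tau/Y_\tau\le1/K+\gamma\le2/K$. By Eq. (5) and Markov's inequality, at most a fraction $2e^{2a}/K\le\beta/2$ of the particles of length $\tau$ have $I\ge c-2a$. Every other particle gives a valid proposal. ∎

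### A.2 Screens

**Lemma 2.** *Whether or not its probes are sound, a screen of $P$ is still running after $J$ rounds with probability at most $|P|2^{-J}$. If it clears and all its probes are sound, then every prefix in $P$ is safe.*

*Proof.* Condition on the set $S$ at the start of a round. Add one imaginary draw and probe, so that there are $2k$ independent, identically distributed pairs of a prefix $u_j$ and a probe outcome.

Call index $j$ *exposed* if the other $2k-1$ outcomes raise no alarm and their labels would cause $u_j$ to be kept. If some outcome raises an alarm, at most one index is exposed.

Otherwise each $u_j$ has a label $b_j\le c(u_j)+3a$. For each exposed $j$, some $f\in\mathcal F$ is within $2\epsilon$ of all the other labels and satisfies
$$f(\phi(u_j))>c(u_j)+4a\ge b_j+a.$$
The exposed indices thus form a $(2\epsilon,a)$-needle family, so there are fewer than $k$ of them.

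In both cases at most $k$ of the $2k$ indices are exposed. By symmetry, the imaginary index is exposed with probability at most $1/2$. Writing $S'$ for the kept set, this says
$$\mathbb E\big[|S'|\,\mathbf 1\{\text{no alarm}\}\big]\le|S|/2.$$
Iterating and applying Markov's inequality proves the first claim.

For the second claim, let $t$ be the length being screened. Sound labels are within $2\epsilon$ of the function $f_t\circ\phi$ from Assumption 1. Hence a discarded prefix has $f_t(\phi(u))\le c(u)+4a$, and so $I(u)\le c(u)+5a$. ∎

### A.3 Candidate sets

**Lemma 3.** *For each $t$ there is a set $\mathcal C_t$ of functions on $\mathcal V^t$, determined without teacher queries, that contains a function uniformly within $2a$ of $I$ and satisfies*
$$\log|\mathcal C_t|=O\big(k\,(H\log V+\log(2+R/\epsilon))^2\big).$$

*Proof.* Round each $f\circ\phi$ to the nearest multiple of $2\epsilon$. This gives a finite class $\mathcal G$ on $\mathcal V^t$, taking $q\le R/\epsilon+2$ values.

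A *cube* is a set $D\subseteq\mathcal V^t$ together with two of these values, $l_u$ and $l'_u>l_u+a$, for each $u\in D$. A subclass *shatters* the cube if it realizes all $2^{|D|}$ choices of these values.

Given a shattered cube, take the functions that choose the upper value exactly once. Before rounding, they form a $(2\epsilon,a)$-needle family with $b_u=l_u-\epsilon$. Thus $|D|<k$. Let $\sigma(\mathcal G')$ count the cubes shattered by $\mathcal G'$, including the empty cube when $\mathcal G'$ is nonempty. Then
$$\sigma(\mathcal G)\le(V^Hq^2+1)^k.$$

Write $\mathcal G'_{u,l}=\{g\in\mathcal G':g(u)=l\}$. If $|l-l'|>a$, then
$$\sigma(\mathcal G')\ge\sigma(\mathcal G'_{u,l})+\sigma(\mathcal G'_{u,l'}). \tag{6}$$
Indeed, a cube shattered by either restriction omits $u$ and is shattered by $\mathcal G'$. If both restrictions shatter it, then $\mathcal G'$ also shatters its extension by $u$ with values $l,l'$.

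Encode $g\in\mathcal G$ by scanning $\mathcal V^t$ in a fixed order, starting with $\mathcal G'=\mathcal G$. At $u$, predict the value $l$ that maximizes $\sigma(\mathcal G'_{u,l})$, breaking ties by a fixed rule. If $|g(u)-l|>a$, record $(u,g(u))$ and replace $\mathcal G'$ by $\mathcal G'_{u,g(u)}$.

By Eq. (6), each record at least halves $\sigma$. Since $g$ remains in $\mathcal G'$, there are at most $\rho=k\log_2(V^Hq^2+1)$ records. They determine all the predictions, and hence a function within $a$ of $g$.

Let $\mathcal C_t$ consist of these functions, of which there are at most $(V^Hq+1)^\rho$. The one obtained from $f_t$ is within $a+2\epsilon\le2a$ of $I$. ∎

### A.4 Proof of Theorem 1

Each correction deletes at least half of one candidate set. A valid correction preserves the candidate that is within $2a$ of $I$. So a sequence of valid corrections has length at most $L=\lceil\sum_t\log_2|\mathcal C_t|\rceil$.

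Allow $L+1$ passes and $J=\lceil\log_2(8(L+1)HV^H)\rceil$ rounds per screen. Abort with output 0 if a limit is exceeded or a candidate set becomes empty. There are then at most $Q_0=2kJH(L+1)$ probes. Set $\beta=1/(8Q_0)$.

Apply Lemmas 1 and 2 conditionally on the past and take a union bound. With probability at least $3/4$, every screen stops in time, and every probe that touches only safe prefixes is sound. Assume this event, and consider one pass.

A probe from length $t$ touches only longer prefixes. Hence the screen at each length receives every prefix of that length that the pass ever touches.

We claim that, for $t\ge|h|$, if all screens at lengths greater than $t$ clear, then all touched prefixes of length greater than $t$ are safe. For $t=H-1$ this holds because $I=c=0$ on responses. Suppose that it holds for $t>|h|$ and that the screens at all lengths at least $t$ clear. The probes from length $t$ touch only safe prefixes, so they are sound. Lemma 2 then shows that the touched prefixes of length $t$ are safe. This proves the claim for $t-1$.

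By the claim, the probes of the deepest screen that raises an alarm are sound. If the alarm is a collapse, its correction is valid. If it is a label above $c(u)+3a$, then $I(u)>c(u)+3a-\epsilon>c(u)+2a$, and the correction is again valid. If there is no alarm, the probe from $h$ is sound.

Each pass therefore makes a valid correction or returns an $\eta$-accurate label. The latter occurs within $L+1$ passes.

A probe uses at most $NH$ queries, so the total is at most $Q_0NH$, which has the stated form. Taking the median of $O(\log(2/\delta))$ independent runs gives failure probability at most $\delta$.

To sample, generate one token at a time from Eq. (1). Estimate each $I(hv)$ within $\eta/(4H)$, with failure probability $\eta/(2HV)$. When the estimates are accurate, each next-token law has total variation error at most $\eta/(2H)$. Coupling the $H$ steps gives total error at most $\eta$. ∎

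## Appendix B: Characterization Details

### B.1 Proof of Theorem 2(a)

Let $n=n^\star+1$. Scaling the features and the numbers $b_j$ by $1/2$ turns a $(2\epsilon,2n)$-needle family into an $(\epsilon,n)$-needle family. Thus $\mathfrak n(2\epsilon,2n)<2^n$. Apply Theorem 1 with $a=2n$ and $k=2^n$. ∎

### B.2 Proof of Theorem 2(b)

**Lemma 4.** *Consider $2^m$ instances, indexed by a secret $x$, that share one representation. Suppose that each string names at most one secret, and that in instance $x$:*

1. *every query that does not name $x$ gets the answer of a fixed reference oracle;*
2. *$\pi^\star$ gives mass at least $1-2^{-m}$ to the responses that name $x$.*

*Then sampling within total variation $1/2$ on every instance requires at least $2^{m-1}-2$ queries.*

*Proof.* Fix the random seed of a $Q$-query algorithm and run it on the reference oracle. Its queries and output name at most $Q+1$ secrets. For every other secret the run is identical, and the output does not name that secret. Averaging over secrets and seeds gives $(Q+1)2^{-m}\ge\frac12-2^{-m}$. ∎

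**Teachers.** We may assume $m\ge1$. Let $x\in\{0,1\}^m$, and say that a string names $x$ if it begins with $x$.

Take uniform $A=B_1=B_2$. The teachers conflict with strength $s$ at every prefix of length at least $m$ that does not name $x$, where $(1-s^2)^{H-m}=4^{-m}$. They are uniform elsewhere. In the reference oracle they conflict at all prefixes of length at least $m$.

Responses naming $x$ have $4^m$ times the weight of the others. Their mass is $4^m/(4^m+2^m-1)\ge1-2^{-m}$. Both conditions of Lemma 4 hold.

Call $h\in\mathcal V^t$ *on path* if it agrees with $x$ in its first $\min\{t,m\}$ tokens. By symmetry,
$$I(h)=o_t+\Delta_t\mathbf 1\{h\text{ is on path}\},\qquad0\le\Delta_t\le m\log4\le n^\star, \tag{7}$$
where $o_t$ and $\Delta_t$ do not depend on $x$. The bounds hold because $e^{I}\in[4^{-m},1]$ and $e^{I}$ is larger on path.

**Representation.** Take an $(\epsilon,n^\star)$-needle family indexed by $\{0,1\}^m$. For $h\in\mathcal V^t$, let $j$ be its first $\min\{t,m\}$ tokens, padded with zeros to length $m$. Set
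$$g=\frac{\Delta_t}{f_j(\xi_j)-b_j}\in[0,1],\qquad o(h)=o_t-gb_j,$$
and let $\phi(h)$ be $\xi_j$ scaled by $g$. None of this depends on $x$.

Let $i$ be the index of the on-path prefixes of length $t$. Then
$$o(h)+f_i(\phi(h))=o_t+g\,(f_i(\xi_j)-b_j).$$
This equals $I(h)$ if $j=i$ and is within $\epsilon$ of $I(h)$ otherwise. Assumption 1 holds, and Lemma 4 gives the bound.

**One teacher.** Keep $A$ uniform. At prefixes naming $x$, give $T$ the law $(\frac{1+s}2,\frac{1-s}2)$ and give $B$ the reversed law. Make both uniform elsewhere. At prefixes naming $x$ we have $\sum_vw(hv)/w(h)=(1+s^2)/(1-s^2)$. Choose $s$ so that the $(H-m)$-th power of this ratio is $4^m$. With the all-uniform reference oracle, Eq. (7) and the rest of the argument are unchanged. ∎

**Variants.** For reinforcement learning, use a uniform anchor and the reward $r(y)=(m\log4)\mathbf 1\{y\text{ names }x\}$. Eq. (7) again holds.

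For the first row of Table 1, take $m=\min\{\lfloor\epsilon/2\rfloor,H-1\}$. Then $\Delta_t\le\epsilon$, so a constant feature and suitable offsets satisfy Assumption 1 for any head class.

## Appendix C: Linear and Mixture Head Details

This appendix proves Corollary 3.

**Upper bound for linear heads.** We use the rank argument of Alon (2009). Given an $(\epsilon,a)$-needle family of size $k$, put
$$E_{ij}=\frac{f_i(\xi_j)-b_j}{f_i(\xi_i)-b_i}.$$
This matrix has rank at most $d+1$ and unit diagonal. Its other entries have absolute value at most $\gamma=\epsilon/a$.

Its entrywise $p$-th power has rank at most $\binom{d+p}p$. Every nonzero square matrix $E'$ has rank at least $(\operatorname{tr}E')^2/\|E'\|_F^2$. Hence
$$\binom{d+p}{p}\ge\frac{k}{1+k\gamma^{2p}}\ge\tfrac12\min\{k,\gamma^{-2p}\}. \tag{8}$$
This argument uses neither the norm bound nor the sign of $f_i(\xi_i)-b_i$.

Take $k=2^n$ and $a=n\ge4$, and write $\mu=\log_2\gamma^{-2}$. If $\mu>n$, then $p=1$ gives $2^n\le2(d+1)$.

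Otherwise take $p=\lfloor n/\mu\rfloor\ge n/(2\mu)$, so that $\gamma^{-2p}\le k$. Since $\binom{d+p}p\le(e(1+d/p))^p$, Eq. (8) gives $1+d/p\ge\gamma^{-2}/(2e)$. As $\gamma^{-2}\ge16>4e$, it follows that $4ed\ge p\gamma^{-2}$. Therefore $\mu\le\log_2(4ed)$ and
$$n^3\le8e\,\epsilon^2d\log_2(4ed).$$

**Lower bound for linear heads.** For every $n\ge1$ there are $2^n$ unit vectors $\nu_i\in\mathbb R^d$ with
$$|\langle\nu_i,\nu_j\rangle|\le2\sqrt{n/d}\qquad(i\ne j). \tag{9}$$
Indeed, a pair of normalized random sign vectors violates this with probability at most $2e^{-2n}$, and there are fewer than $4^n/2$ pairs.

Take $\xi_i=\nu_i$, $\theta_i=2n\nu_i$ and $b_i=0$. If $16n^3\le\epsilon^2d$, this is an $(\epsilon,n)$-needle family, and $2n\le d\le R$.

**Running time.** Drop the norm constraint in step 3 of the screen, which then becomes a linear program. The needle bound from Eq. (8) still applies.

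Replace the median critic by $c(u)=\langle\widehat\theta_{|u|},\phi(u)\rangle$, starting from $\widehat\theta_t=0$. Use the perceptron update: add $a\phi(u)$ for "too low at $u$", and subtract it for "too high at $u$".

Let $\theta_t$ be the parameter from Assumption 1. At a valid correction, $\langle\theta_t-\widehat\theta_t,\phi(u)\rangle$ has the sign of the update and magnitude at least $2a-\epsilon\ge a$. So $\|\theta_t-\widehat\theta_t\|^2$ falls by at least $a^2$. Appendix A.4 now applies with $L=\lceil HR^2/a^2\rceil$, which gives the stated time.

**Mixture heads.** Consider a $(2\epsilon,2\epsilon+\log d)$-needle family, where $f_i$ has parameters $\theta_{i,1},\dots,\theta_{i,d}$. For each $i$, some component $r$ satisfies $\psi_r(\xi_i;\theta_{i,r})>e^{b_i+2\epsilon}$.

Suppose that two indices $i\ne j$ share this component, labelled so that $\theta_{i,r}\le\theta_{j,r}$. Monotonicity gives $f_j(\xi_i)>b_i+2\epsilon$, a contradiction. The family therefore has size at most $d$. Apply Theorem 1 with $k=d+1$ and $a=2\epsilon+\log d$. ∎

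## Appendix D: Student-Logit Details

### D.1 Proof of Theorem 4(a)

Let $a=1/(10\sqrt H)$. Since $\mathfrak n\le\mathfrak s$, we have $a\ge2\epsilon$, and Lemma 3 applies with $G$ in place of $I$. Again take $\eta\le\epsilon$.

The median critic now defines a policy $\widehat\pi(v\mid h)\propto e^{c(hv)}$, with $c(h0)=0$. Call $u$ safe if $|G(u)-c(u)|\le5a$. Prefixes ending in the reference token are automatically safe and are not screened.

**Probe.** To label $hv$, estimate $U(u)$ for $u\in\{hv,h0\}$ by averaging $w(y)/\widehat\pi(y\mid u)$ over $N$ rollouts from $u$. Return the log ratio of the two estimates. The probe touches all children of the prefixes it visits, so it touches only prefixes longer than $hv$. At length $H$ it is exact.

Let $\widetilde\pi$ equal $\widehat\pi$ at prefixes whose children are all safe, and $\pi^\star$ elsewhere. Run the two policies with the same random numbers. If the probe touches only safe prefixes, their rollouts and importance weights coincide.

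At every prefix, $\pi^\star(v\mid h)/\widetilde\pi(v\mid h)\in[e^{-10a},e^{10a}]$. Hence
$$\sum_v\frac{\pi^\star(v\mid h)^2}{\widetilde\pi(v\mid h)}\le1+(e^{10a}-1)^2\le1+\frac4H.$$
An importance weight under $\widetilde\pi$ thus has mean $U(u)$ and second moment at most $e^4U(u)^2$. Chebyshev's inequality gives the conclusion of Lemma 1 with $N=O(1/(\eta^2\beta))$.

**Screen.** Raise an alarm when a label differs from $c$ by more than $3a$, and propose the correction in that direction. Keep $u$ when some $f$ that fits the round's labels within $2\epsilon$ has $|f(\phi(u))-c(u)|>4a$.

In the proof of Lemma 2, the exposed indices now form a family counted by $\mathfrak s(2\epsilon,a)$. Both conclusions of that lemma follow as before. Appendix A.4 then applies, with screens through length $H$ and the exact probes at length $H$ as the base case. It estimates $G$ at any prefix, and sampling follows in the same way.

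**Linear class.** Let $k=2d+3$ and $\gamma=2\epsilon/a$. If $\epsilon\le1/(50\sqrt{dH})$, then $\gamma^{-2}\ge25d/4\ge k$. Eq. (8) with $p=1$ would give $d+1\ge k/2$, so no family of size $k$ exists. ∎

### D.2 Proof of Theorem 4(b)

Use tokens $\pm1$, with reference token $-1$. Divide the beginning of a response into $m$ blocks of length $\ell=\lfloor(H-1)/m\rfloor\ge H/(2m)$, with sums $S_1,\dots,S_m$. A string names $x\in\{\pm1\}^m$ if it contains all the blocks and $x_jS_j>0$ for every $j$. Set
$$\alpha=8m/\sqrt\ell,\qquad\Phi_x(y)=\alpha\max\{0,\min\nolimits_jx_jS_j\}.$$

**Teachers.** Take uniform $A=B_1=B_2$. The teachers are uniform except at the last token, where they conflict with $1-s^2=e^{\Phi_x-\alpha\ell}$. Then $\pi^\star\propto e^{\Phi_x}$. A query that does not name $x$ gets the answer of the reference oracle with $\Phi\equiv0$.

Under uniform tokens, $\mathbb ES_j^2=\ell$ and $\mathbb ES_j^4\le3\ell^2$. The Paley–Zygmund inequality and symmetry give $\Pr(x_jS_j\ge\sqrt\ell/2)\ge3/32$. Responses naming $x$ therefore contribute at least $(3/32)^me^{4m}\ge2^m$ to $\mathbb Ee^{\Phi_x}$. The other responses contribute at most 1. Both conditions of Lemma 4 hold.

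**Representation.** Suppose that the token after $h$ lies in block $j$, and let $u$ be $h$ followed by $+1$. The logit $G(u)$ has three properties.

- Flipping one token changes $\Phi_x$ by at most $2\alpha$, so $|G(u)|\le2\alpha$.
- It vanishes unless the completed blocks have nonzero sums with signs $x_1,\dots,x_{j-1}$.
- It depends on $x$ only through $x_{\le j}$, by the symmetry of the later blocks.

If the completed blocks have nonzero sums with sign string $p$, it follows that
$$G(u)=g_+\mathbf 1\{x_{\le j}=(p,+1)\}+g_-\mathbf 1\{x_{\le j}=(p,-1)\},$$
where $|g_\pm|\le2\alpha$ and $g_\pm$ depend on $h$ but not on $x$.

Index vectors from Eq. (9), with $n=m$, by the sign strings of length $j$. Put
$$\phi(u)=\frac{g_+\nu_{(p,+1)}+g_-\nu_{(p,-1)}}{4\alpha},\qquad\theta_{|u|}=4\alpha\,\nu_{x_{\le j}}.$$
If a completed block has sum zero, or the token lies after the blocks, then $G(u)=0$ and we put $\phi(u)=0$.

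The features have norm at most 1 and do not depend on $x$. Since $m\le H^{1/3}$, the parameters have norm $4\alpha\le32\sqrt2<46$. The approximation error is at most
$$4\alpha\cdot2\sqrt{m/d}\le64\sqrt2\,m^2/\sqrt{dH}\le\epsilon.$$
Assumption 2 holds, and Lemma 4 completes the proof. ∎
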